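# Causal Recourse Under Latent Resampling: Dimension-Free Stability and Sample Complexity in Markovian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a recourse action works for a given person depends on how each variable is coupled with its own value after the action. These couplings must be assumed or estimated, and their errors could add up along the causal diagram. We show that latent resampling prevents this. We work in the Markovian model of Plečko, Wang and Bareinboim under post-recourse stability, with the diagram and the observational distribution known. Suppose every mechanism has test–retest reliability at most $\rho<1$, and every coupling is replaced by one with the same margins and operator-norm error at most $\varepsilon$. Then individual success probabilities change by at most $\varepsilon/(2(1-\rho))$ in root mean square, for every diagram, action, classifier and number of variables $n$. Under a stronger local norm, the error also has dimension-free exponential tails.

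For finite-valued variables under positivity and overlap, and $\rho\ge 1/2$, we determine up to a logarithmic factor how much recourse data is needed to learn the effects of all actions. With $d=\min\{n,\lceil(1-\rho)^{-2}\rceil\}$, the minimax mean squared error from $m$ records lies between constant multiples of $\min\{1,(d+\log n)/m\}$ and $d\log(en/d)/m$. At a fixed small error, the sample complexity is thus $\Theta(\log n)$ for fixed $\rho<1$, against $\Theta(n)$ for exact counterfactuals.

## 1 Introduction

A person rejected by an automated system wants to know which action would lead to acceptance on a second attempt. Causal approaches usually treat the second attempt as a counterfactual in which all latent variables keep their values (Karimi et al., 2020). Plečko, Wang and Bareinboim (2026), henceforth PWB, observe that only some latent variables persist, while the others are drawn again. In their model, the probability of success is determined by the observational distribution and one pre/post coupling per variable. They propose to model these couplings by Frank's copula, or to learn them from *recourse data*, that is, paired records of people who reapplied.

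Either method gets every coupling slightly wrong, and a decision may depend on hundreds of variables. Summing the local errors then gives no guarantee. Learning the joint law of both attempts in total variation takes a number of records proportional to the number of variables, and recourse data are scarce. The following example suggests that resampling itself may remove the difficulty.

**Example 1 (Repeated Screening).** An action on a root variable affects $k$ screening results $W_1,\dots,W_k$, which are independent fair signs. Each has correlation $\rho$ with its value on the second attempt. The classifier accepts when $\prod_jW_j=1$, so it is sensitive to every result. A rejected applicant succeeds with probability $(1-\rho^k)/2$. An analyst who uses the correlation $\rho-\varepsilon\ge0$ is wrong by
$$\tfrac12\big(\rho^k-(\rho-\varepsilon)^k\big).$$
If nothing is resampled, then $\rho=1$ and the error tends to $1/2$ as $k$ grows. If $\rho<1$, it is at most $k\rho^{k-1}\varepsilon/2\le\varepsilon/(2(1-\rho))$ for every $k$.

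This calculation uses independence across variables. In a causal model, the coupling at a variable depends on its parents in *both* attempts, so an upstream error changes which couplings are used downstream. For general couplings this destroys the bound (Prop. 3). We prove that under PWB's post-recourse stability the same bound holds on every diagram.

### 1.1 Relationship to Previous Literature

**Causal Recourse.** The model, recourse data and the learning problem are due to PWB. They show that post-recourse stability fixes the margins of the couplings, and they give a risk bound for one linear Gaussian mechanism. König et al. (2025) use independently resampled noise to study whether recourse stays valid after retraining. Li et al. (2026) treat uncertainty about the diagram. These works do not bound how coupling errors propagate through a diagram.

**Learning Causal Models.** Learning a bounded-degree Bayesian network in total variation takes $\tilde\Theta(n)$ samples (Canonne et al., 2017); see Acharya et al. (2018) for interventional distributions. For one classifier and finitely many actions, reusing trajectories in the manner of Kearns et al. (1999) gives sample bounds logarithmic in the number of actions. This is again linear in $n$ when all actions are allowed, and it does not address a misspecified coupling.

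**Tensorization.** The estimate in Ex. 1 is standard in the analysis of noise stability (O'Donnell, 2014, Ch. 2). Beigi and Gohari (2015) prove that maximal correlation cannot increase under adaptive composition of no-signaling boxes. When our reference model makes the two attempts independent, Thm. 1(i) follows from their result for finite variables. Charging each local error to a loss of norm is an idea used for products of stochastic matrices by Braverman et al. (2014) and Ahmadinejad et al. (2023). Here we use the fixed latent variables to apply it to couplings that depend on both histories.

Our contributions, all for Markovian models with a known diagram and observational distribution, are as follows.

1. Under post-recourse stability with reliability below one, we bound the error of individual success probabilities in terms of the largest local error, independently of $n$ (Thm. 1). This certifies personalized recommendations for all but a small fraction of individuals (Cor. 2).
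2. We show that the mean-square bound is optimal up to a constant, and that it fails without resampling, post-recourse stability or correct margins (Prop. 3).
3. For finite-valued variables under positivity and overlap, we give a copula-free learning algorithm (Thm. 4). For $\rho\ge1/2$, a lower bound matches its risk up to a logarithmic factor (Thm. 5).

## 2 Preliminaries

Let $V=(V_1,\dots,V_n)$ be the variables of a Markovian structural causal model, in topological order. They take values in standard Borel spaces and may be vectors. Write $X_i$ for the parents of $V_i$, so that $V_i=f_i(X_i,U_i)$ with independent latents $U_i$. Let $P_i(\cdot\mid x)$ be the law of $f_i(x,U_i)$, and let $P$ be the law of $V$. We treat the diagram and the kernels $P_i$ as known. Post-recourse values carry a star.

An action $a=do(R=r)$ divides the variables into three classes. Those in $R$ are *intervened*, the other descendants of $R$ are *active*, and the rest are *frozen*. A root is never active.

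**Definition 1 (Post-Recourse Stability; PWB).** Each $U_i$ consists of a fixed part $Z_i$, with law $\mu_i$, and a variable part. Under post-recourse stability (PRS), frozen variables keep their latents. An active variable keeps $Z_i$ and resamples the variable part from its conditional law given $Z_i$.

As in PWB's examples, "resamples" means that the two draws are conditionally independent given $Z_i$. The split of $U_i$ does not depend on the action.

Let $K_i(\cdot\mid x,z)$ be the law of $f_i(x,U_i)$ given $Z_i=z$. If an active variable has parents $x$ before and $x^*$ after the action, the law of $(V_i,V_i^*)$ is
$$\pi_i(\cdot\mid x,x^*)=\int K_i(\cdot\mid x,z)\otimes K_i(\cdot\mid x^*,z)\,\mu_i(dz).\tag{1}$$
Exact counterfactuals are the case $Z_i=U_i$. An analyst's model need not have the form (1).

**Definition 2 (Coupling Model).** A coupling model $\pi$ assigns, measurably, a coupling $\pi_i(\cdot\mid x,x^*)$ of $P_i(\cdot\mid x)$ and $P_i(\cdot\mid x^*)$ to each non-root $i$ and each pair $(x,x^*)$. Given an action, it generates $(V,V^*)$ in topological order. For active $i$, draw $(V_i,V_i^*)$ from $\pi_i(\cdot\mid X_i,X_i^*)$. Otherwise draw $V_i$ from $P_i(\cdot\mid X_i)$, and set $V_i^*=r_i$ if $i$ is intervened and $V_i^*=V_i$ if it is frozen. We call $\pi$ a *PRS model* if it has the form (1).

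The requirement on the margins is what PWB call margin stability. It implies that $V\sim P$. Given $V=v$, the active variables are drawn successively from the conditional laws $\pi_i(dv_i^*\mid v_i,x_i,x_i^*)$.

**Definition 3 (Success Probability).** For an action $a$ and a measurable classifier $g$ with values in $[0,1]$, let
$$s_{a,g}(v)=\mathbb E_\pi[g(V^*)\mid V=v].$$
We write $\hat s_{a,g}$ for the same quantity under a model $\hat\pi$, and drop subscripts when they are fixed.

The recourse problem for individual $v$ is to find the cheapest action with $s_{a,g}(v)\ge t(a)$, for given thresholds $t(a)$.

## 3 Stability of Causal Recourse

### 3.1 Reliability and Local Error

**Definition 4 (Reliability).** A coupling model has reliability at most $\rho$ if, for every non-root $i$, every $x$ and every bounded $\phi$,
$$\operatorname{Cov}_{\pi_i(\cdot\mid x,x)}\big(\phi(V_i),\phi(V_i^*)\big)\le\rho\operatorname{Var}_{P_i(\cdot\mid x)}\phi .$$

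This bounds the correlation between two runs of one mechanism on the same person, with the parents held fixed. In a PRS model the covariance equals the variance of $z\mapsto\int\phi\,dK_i(\cdot\mid x,z)$. By the law of total variance, the condition becomes
$$\int\operatorname{Var}_{K_i(\cdot\mid x,z)}\phi\;\mu_i(dz)\ \ge\ (1-\rho)\operatorname{Var}_{P_i(\cdot\mid x)}\phi.\tag{2}$$

**Definition 5 (Local Error).** For coupling models $\pi,\hat\pi$, let
$$\delta_i(\phi,\psi)=\int\phi(v)\psi(v^*)\,(\hat\pi_i-\pi_i)(dv,dv^*\mid x,x^*).$$
For $j\in\{1,2\}$, let $\varepsilon_j$ be the smallest constant such that
$$|\delta_i(\phi,\psi)|\le\varepsilon_j\,\|\phi\|_{L^j(P_i(\cdot\mid x))}\,\|\psi\|_{L^2(P_i(\cdot\mid x^*))}$$
for all non-root $i$, all $x,x^*$ and all bounded $\phi,\psi$.

Thus $\varepsilon_2$ is the largest operator-norm error at a single variable, and $\varepsilon_2\le\varepsilon_1$. If the couplings have densities $c_i,\hat c_i$ with respect to the product of their margins, Cauchy–Schwarz gives
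$$\varepsilon_1\le\sup_{i,x,x^*,v}\big\|(\hat c_i-c_i)(v,\cdot\mid x,x^*)\big\|_{L^2(P_i(\cdot\mid x^*))}.\tag{3}$$

### 3.2 Dimension-Free Error Bounds

**Theorem 1 (Dimension-Free Stability).** *Let $\pi$ be a PRS model with reliability at most $\rho\in[0,1)$, and let $\hat\pi$ be any coupling model with the same kernels $P_i$. For every action and every classifier:*

*(i) The individual success probabilities satisfy*
$$\|s-\hat s\|_{L^2(P)}\le\frac{\varepsilon_2}{2(1-\rho)}.$$

*(ii) If $\varepsilon_1<\infty$, every subgroup $A$ with $P(A)=e^{-H}>0$ satisfies*
$$\big|\mathbb E[s(V)-\hat s(V)\mid V\in A]\big|\ \le\ \Psi(H):=\frac{\varepsilon_1}{1-\rho}\Big(4\sqrt H+\frac{3H}{\sqrt{1-\rho}}\Big).$$

For example, reliability $0.8$ and local error $0.01$ give a root mean square error of at most $0.025$, however many variables there are.

The proof is in Appendix A. We replace the couplings one at a time, conditioning on the fixed latents of all later variables. By (1), the remaining computation then splits into a function of the first attempt and a function of the second. Each replacement costs at most the local error times the local standard deviations of these two functions. By (2), resampling removes a fraction $1-\rho$ of each local variance, and the total removed cannot exceed the initial variance.

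Either model in Thm. 1 may play the role of the truth.

**Example 2 (A Misspecified Frank Copula).** For $\theta>0$, put $b=1-e^{-\theta}$ and $G(q)=(1-e^{-\theta q})/b$. Frank's copula has the mixture representation (cf. Marshall and Olkin, 1988)
$$C_\theta(q,q^*)=-\frac1\theta\log\big(1-bG(q)G(q^*)\big)=\sum_{z\ge1}\frac{b^z}{z\theta}\,G(q)^zG(q^*)^z .$$
Coupling the conditional quantiles by $C_\theta$, as in PWB's Alg. 1, therefore gives a PRS model. The density of $C_\theta$ has a positive minimum $c_\theta$. So $C_\theta$ contains the independence copula with weight $c_\theta$, and the reliability is at most $1-c_\theta$. By Thm. 1, that algorithm tolerates a small local misspecification on any diagram. The true couplings may depend on the parents and need only be margin-stable.

### 3.3 Personalized Recommendations

An optimizer picks a different action for each person, and it may favor actions whose success is overestimated. Part (ii) controls this.

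**Corollary 2 (Validity of Recommendations).** *In the setting of Thm. 1(ii), fix a classifier, a menu of $M$ actions and $\alpha\in(0,1)$. Let $\Delta=\Psi(\log(2M/\alpha))$. Recommend to $v$ the cheapest action with $\hat s_a(v)\ge t(a)+\Delta$, if there is one. For all $v$ outside a set of $P$-probability at most $\alpha$:*

- *any recommendation made satisfies the true constraint $s_a(v)\ge t(a)$;*
- *if some action $a'$ in the menu has $s_{a'}(v)\ge t(a')+2\Delta$, a recommendation is made and costs no more than $a'$.*

*Proof.* Let $A$ be one of the $2M$ events $\{\pm(s_a-\hat s_a)>\Delta\}$. If $P(A)\ge\alpha/(2M)$, Thm. 1(ii) bounds the mean error on $A$ by $\Delta$, a contradiction. Hence $\max_a|s_a-\hat s_a|\le\Delta$ outside a set of probability at most $\alpha$. Both claims follow. ∎

### 3.4 The Assumptions Are Needed

**Proposition 3 (Limits of Stability).**

*(a) For each $\rho\in(0,1)$, the constant in Thm. 1(i) cannot be reduced by a factor larger than $e$. For $\rho=1$, the error can approach $1/2$ with arbitrarily small $\varepsilon_1$.*

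*(b) With $\rho=1/2$, the error in Thm. 1(ii) can be of order $\min\{1,\varepsilon_1H\}$ for arbitrarily large $H$. So the term linear in $H$ is needed.*

*(c) If neither model is required to be a PRS model, the error can approach $1/4$ with arbitrarily small $\varepsilon_1$, even when both have reliability at most $1/2$.*

*(d) If the post-recourse margins may be wrong, the error can approach $1/2$ with $\rho=0$ and arbitrarily small errors in each conditional law.*

The examples are in Appendix B. Part (c) shows that Thm. 1 uses more of PRS than margin stability.

## 4 Learning from Recourse Data

### 4.1 Margin-Calibrated Learning

Suppose the variables are finite-valued. A *record* $(V,a,V^*)$ is generated as follows. We draw $V$ from $P$ conditionally on rejection by a deployed classifier. A randomized rule depending only on $V$ selects the action, and $V^*$ is generated by the true PRS model. We observe $m$ independent records.

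A *row* of a non-root variable $i$ is a triple $(x,x^*,v)$. A record falls in this row if $i$ is active and $(X_i,X_i^*,V_i)=(x,x^*,v)$.

**Definition 6 (Learning Class).** For $\rho\in[0,1]$, $p\in(0,1/2]$ and $\kappa\in(0,1]$, the class $\mathcal C(n,\rho,p,\kappa)$ consists of PRS models on $n$ finite-valued variables, together with a deployed classifier and an action rule, such that:

- the reliability is at most $\rho$;
- (positivity) $P_i(v\mid x)\ge p$ for all $i,x,v$;
- (overlap) a record falls in each row with probability at least $\kappa$.

Overlap allows at most $1/\kappa$ rows per variable, so it limits the in-degree. It does not require that an action of interest was ever tried.

Write $\mathsf h^2(\nu,\nu')=\sum_v(\sqrt{\nu(v)}-\sqrt{\nu'(v)})^2$ for the squared Hellinger distance.

> **Algorithm 1: Margin-Calibrated Recourse Learning**
>
> **Inputs:** the diagram, the kernels $P_i$, and $m$ records.
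>
> 1. In each row, compute the empirical law $\tilde\pi_i(\cdot\mid v,x,x^*)$ of $V_i^*$. Use any law if the row is empty.
> 2. For each non-root $i$ and each $(x,x^*)$, choose the coupling $\hat\pi_i(\cdot\mid x,x^*)$ of $P_i(\cdot\mid x)$ and $P_i(\cdot\mid x^*)$ that minimizes $\max_v\mathsf h^2\big(\hat\pi_i(\cdot\mid v,x,x^*),\tilde\pi_i(\cdot\mid v,x,x^*)\big)$.
>
> **Output:** the coupling model $\hat\pi$. Any $\hat s_{a,g}(v)$ can be evaluated from it by simulation.

Step 2 consists of convex programs whose size does not depend on $n$. The algorithm does not use $\rho$, and its output need not be a PRS model.

### 4.2 The Effective Dimension

Define the loss and the *effective dimension* by
$$\mathcal L=\sup_{a,g}\|\hat s_{a,g}-s_{a,g}\|_{L^2(P)}^2,\qquad d=\min\big\{n,\lceil(1-\rho)^{-2}\rceil\big\},$$
with $d=n$ when $\rho=1$. The supremum is over all actions and all classifiers, including those chosen after seeing the data.

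**Theorem 4 (Upper Bound).** *On $\mathcal C(n,\rho,p,\kappa)$, Alg. 1 satisfies*
$$\mathbb E\,\mathcal L\le\frac{64}{\kappa p^2}\cdot\frac dm\,\log\frac{3n}{\kappa p\,d}.$$
*Moreover, for $\alpha'\in(0,1)$, with probability at least $1-\alpha'$,*
$$\varepsilon_1^2\le\frac{32}{\kappa p^2m}\log\frac{2n}{\kappa p\,\alpha'}.$$

For $\rho<1$, the second bound supplies the safety margin in Cor. 2.

**Theorem 5 (Lower Bound).** *There is a universal constant $c>0$ with the following property. Let $n\ge16$, $\rho\in[1/2,1]$, $p\le1/2$ and $\kappa\le1/256$. Every estimator, even one that knows the diagram and $P$, satisfies*
$$\sup_{\mathcal C(n,\rho,p,\kappa)}\mathbb E\,\mathcal L\ \ge\ c\min\Big\{1,\frac{d+\log n}m\Big\}.$$
*This already holds for binary variables of in-degree at most three, with $g$ fixed to be the deployed classifier. For $\rho=1$ and large $n$, it holds within exact counterfactual models.*

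The proofs are in Appendices C and D. For fixed $p$ and $\kappa$, the number of records needed to reach a small root mean square error $\epsilon$ is therefore as follows.

| Regime | Records |
|---|---|
| Fixed $\rho\in[1/2,1)$ | $\Theta(\epsilon^{-2}\log n)$ |
| $n^{-1/2}\le1-\rho\le1/2$ | $\epsilon^{-2}(1-\rho)^{-2}$, up to a factor $O(\log n)$ |
| $1-\rho\le n^{-1/2}$, or exact counterfactuals | $\Theta(\epsilon^{-2}n)$ |

Example 1 suggests that about $1/(1-\rho)$ variables matter at once. The square in $d$ comes from couplings that depend on the parents. Our lower bound uses a network whose depth and width are both of order $1/(1-\rho)$, and in which small errors at a constant fraction of the variables reinforce one another.

### 4.3 Continuous Variables

For continuous variables, Thm. 1 reduces the problem to estimating one mechanism at a time.

**Corollary 6 (Calibration of Copula Densities).** *Let $\pi$ be a PRS model with reliability at most $\rho<1$. Suppose the non-root variables are real with continuous conditional distribution functions, and their couplings have copula densities $c_i(q,q^*\mid x,x^*)\le\bar c$. Given measurable estimates $\tilde c_i$ with uniform error at most a known $\zeta$, there is an explicit coupling model with $\varepsilon_1\le8\zeta\sqrt{\bar c}$, and hence with $\sqrt{\mathcal L}\le4\zeta\sqrt{\bar c}/(1-\rho)$.*

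*Proof.* For each $i,x,x^*$, put
$$\check c=\tilde c-\int\tilde c\,dq-\int\tilde c\,dq^*+\iint\tilde c\,dq\,dq^*+1,\qquad\hat c=\frac{\check c+4\zeta}{1+4\zeta}.$$
Both margins of $\check c$ equal $1$. The first operation leaves $c$ unchanged, so $|\check c-c|\le4\zeta$. Thus $\hat c$ is a copula density and $|\hat c-c|\le4\zeta(1+|1-c|)$. Since $\int(1-c)^2dq^*\le\bar c$ and $\bar c\ge1$, the claim follows from (3) and Thm. 1. ∎

## 5 Conclusion

In Markovian models under PRS with reliability below one, the accuracy of recourse predictions is governed by the worst local coupling, whatever the size of the diagram. For finite variables with positivity and overlap, resampling reduces the effective dimension of recourse learning from $n$ to $\min\{n,(1-\rho)^{-2}\}$, up to a logarithmic factor.

The results have three limits. First, the savings concern recourse data only: we take the observational kernels as known, and Prop. 3(d) shows that errors in them can accumulate. Second, the guarantees cover most individuals, and Prop. 3(b) shows that they cannot cover all. Third, we do not treat hidden confounding between variables. Closing the logarithmic gap between Thms. 4 and 5 in the intermediate regime remains open.

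## Appendix A. Proof of Thm. 1

### A.1 Setting and Notation

Fix the action. The parents of a frozen variable are frozen. We may therefore condition on the values of all frozen variables, and the other variables are still generated as in Def. 2. We work under this conditioning until the end of each part, and relabel the remaining variables $1,\dots,n$.

For an active variable put $K_i^*=K_i$ and $P_i^*=P_i$. For an intervened variable, take $Z_i$ constant and $K_i=P_i$, and let $K_i^*=P_i^*$ be the point mass at $r_i$. Both models use $P_i\otimes P_i^*$ there, so $\delta_i=0$. In all cases $\pi_i=\int K_i\otimes K_i^*\,d\mu_i$, and (2) holds for both $(K_i,P_i)$ and $(K_i^*,P_i^*)$. We write $K\phi$ for $\int\phi\,dK$.

For bounded $f$ and $g$, set $F_n=f$, $G_n=g$, and
$$F_{i-1}(v_{<i},z_{\ge i})=\int F_i(v_{\le i},z_{>i})\,K_i(dv_i\mid x_i,z_i),$$
$$G_{i-1}(v^*_{<i},z_{\ge i})=\int G_i(v^*_{\le i},z_{>i})\,K_i^*(dv_i^*\mid x_i^*,z_i).$$

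In this appendix, $\mathbb E$ refers to drawing $(V,V^*)$ from $\hat\pi$ and, *independently*, $Z$ from $\bigotimes_i\mu_i$. We evaluate $F_i$ at $(V_{\le i},Z_{>i})$ and $G_i$ at $(V^*_{\le i},Z_{>i})$. Put
$$\phi_i=F_i(V_{<i},\,\cdot\,,Z_{>i}),\qquad\psi_i=G_i(V^*_{<i},\,\cdot\,,Z_{>i}).$$
Given $(V_{<i},V^*_{<i},Z_{>i})$, these functions are fixed, $(V_i,V_i^*)$ has law $\hat\pi_i$, and $Z_i$ has law $\mu_i$. Also $F_{i-1}=K_i\phi_i$ and $G_{i-1}=K_i^*\psi_i$. Hence (1) gives
$$\mathbb E[F_iG_i]-\mathbb E[F_{i-1}G_{i-1}]=\mathbb E\,\delta_i(\phi_i,\psi_i).$$
Under $\pi$ the two attempts are independent given the fixed latents, so $\mathbb E[F_0G_0]=\mathbb E_\pi[f(V)g(V^*)]$. Summing over $i$,
$$\int f\,(\hat s-s)\,dP=\sum_i\mathbb E\,\delta_i(\phi_i,\psi_i).\tag{4}$$
Because $\pi_i$ and $\hat\pi_i$ have the same margins, $\delta_i$ does not change when a constant is added to either argument.

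### A.2 Part (i)

By (2),
$$\mathbb EF_i^2-\mathbb EF_{i-1}^2=\mathbb E\int\operatorname{Var}_{K_i}\phi_i\,d\mu_i\ \ge\ (1-\rho)\,\mathbb E\operatorname{Var}_{P_i}\phi_i.$$
The left sides sum to $\mathbb Ef^2-\mathbb EF_0^2\le\operatorname{Var}f(V)$, since $\mathbb EF_0=\mathbb Ef$. The same holds for $G_i$. Now (4), Def. 5 and Cauchy–Schwarz give
$$\Big|\int f(\hat s-s)\,dP\Big|\le\varepsilon_2\sum_i\mathbb E\sqrt{\operatorname{Var}_{P_i}\phi_i\,\operatorname{Var}_{P_i^*}\psi_i}\le\frac{\varepsilon_2}{1-\rho}\sqrt{\operatorname{Var}f(V)\,\operatorname{Var}g(V^*)}.$$
Take $f=\hat s-s$ and use $\operatorname{Var}g\le1/4$. This proves (i) given the frozen values. Squaring and averaging over them proves (i). ∎

### A.3 Part (ii)

Take $f=\mathbb 1_A/P(A)$, so that $\mathbb Ef=1$ and $\mathbb E[f\log f]=H$. Replace $g$ by $g-1/2$, which does not change $\hat s-s$. Then $F_i\ge0$ and $|G_i|\le1/2$. Define
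$$\bar\phi_i=P_i\phi_i,\qquad b_i^2=\operatorname{Var}_{P_i}\sqrt{\phi_i},\qquad\sigma_i^2=\operatorname{Var}_{P_i^*}\psi_i,\qquad\eta_i(z_i)=\operatorname{Var}_{K_i^*}\psi_i\le\tfrac14,$$
and the finite sums
$$S_1=\sum_i\mathbb E\,b_i^2,\qquad S_2=\sum_i\mathbb E\,\bar\phi_i\sigma_i^2,\qquad S_3=\sum_i\mathbb E\int(K_i\phi_i)\,\eta_i\,d\mu_i.$$
Let $D=2\varepsilon_1\sqrt{S_1S_2}$.

**Step 1: the error is at most $D$.** Let $y_i=P_i\sqrt{\phi_i}\le\bar\phi_i^{1/2}$. In norms over $P_i$,
$$\|\phi_i-y_i^2\|_1\le\|\sqrt{\phi_i}-y_i\|_2\,\|\sqrt{\phi_i}+y_i\|_2\le2b_i\bar\phi_i^{1/2}.$$
So $|\delta_i(\phi_i,\psi_i)|\le2\varepsilon_1b_i\bar\phi_i^{1/2}\sigma_i$. Squaring is $1$-Lipschitz on $[-1/2,1/2]$, so $\operatorname{Var}_{P_i^*}\psi_i^2\le\sigma_i^2$ and the same bound holds for $\delta_i(\phi_i,\psi_i^2)$. By Cauchy–Schwarz,
$$\sum_i\mathbb E|\delta_i(\phi_i,\psi_i)|\le D,\qquad\sum_i\mathbb E|\delta_i(\phi_i,\psi_i^2)|\le D.\tag{5}$$

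**Step 2: $S_1\le H/(1-\rho)$.** We compare entropy loss with the variance of a square root, in the spirit of Miclo (1997). For a probability $K$ and $\phi\ge0$, let $\operatorname{Ent}_K\phi=K(\phi\log\phi)-K\phi\log K\phi$. If $K\phi=1$, Jensen's inequality gives
$$\operatorname{Ent}_K\phi\ge-2\log K\sqrt\phi\ge1-(K\sqrt\phi)^2.$$
By homogeneity, $\operatorname{Ent}_K\phi\ge\operatorname{Var}_K\sqrt\phi$ in general. Together with (2),
$$\mathbb E[F_i\log F_i]-\mathbb E[F_{i-1}\log F_{i-1}]=\mathbb E\int\operatorname{Ent}_{K_i}\phi_i\,d\mu_i\ge(1-\rho)\,\mathbb E\,b_i^2.$$
Sum over $i$ and use $\mathbb E[F_0\log F_0]\ge0$.

**Step 3: $S_3\le1/4+D$.** By (1),
$$\mathbb E[F_iG_i^2]-\mathbb E[F_{i-1}G_{i-1}^2]=\mathbb E\,\delta_i(\phi_i,\psi_i^2)+\mathbb E\int(K_i\phi_i)\,\eta_i\,d\mu_i.$$
The left sides sum to at most $\mathbb E[fg^2]\le1/4$. Apply (5).

**Step 4: $\sqrt{(1-\rho)S_2}\le\sqrt{S_3}+\sqrt{S_1/2}$.** By (2),
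$$(1-\rho)S_2\le\sum_i\mathbb E\int\bar\phi_i\,\eta_i\,d\mu_i.$$
Jensen's inequality gives $\int\sqrt{K_i\phi_i}\,d\mu_i\ge y_i$, so
$$\int\big(\bar\phi_i^{1/2}-\sqrt{K_i\phi_i}\big)^2d\mu_i\le2\bar\phi_i-2\bar\phi_i^{1/2}y_i\le2(\bar\phi_i-y_i^2)=2b_i^2.$$
Write $\bar\phi_i^{1/2}=\sqrt{K_i\phi_i}+(\bar\phi_i^{1/2}-\sqrt{K_i\phi_i})$. The claim follows from the triangle inequality for the seminorm $(\sum_i\mathbb E\int(\cdot)^2\eta_i\,d\mu_i)^{1/2}$ and from $\eta_i\le1/4$.

**Step 5: solving for $D$.** Put $\lambda=\varepsilon_1/(1-\rho)$. Steps 2–4 give
$$D\le2\lambda\sqrt H\Big(\frac12+\sqrt D+\sqrt{\frac H{2(1-\rho)}}\Big).$$
Since $2\lambda\sqrt{HD}\le D/2+2\lambda^2H$, we obtain
$$D\le2\lambda\sqrt H+4\lambda^2H+\frac{2\sqrt2\,\lambda H}{\sqrt{1-\rho}}.$$
If $\lambda\sqrt H\le1/2$, this is at most $\Psi(H)$. Otherwise $\Psi(H)>1$ and the claim is trivial.

Finally we remove the conditioning. Let $W$ denote the frozen variables and $H_W=-\log P(A\mid W)$. We have bounded the mean error given $A$ and $W$ by $\Psi(H_W)$. By Jensen's inequality,
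$$\mathbb E[H_W\mid A]\le\log\mathbb E\big[1/P(A\mid W)\,\big|\,A\big]\le\log(1/P(A)).$$
As $\Psi$ is concave and increasing, (ii) follows. ∎

## Appendix B. Proof of Prop. 3

A coupling of two fair signs is determined by its correlation $c$. Under it, $W^*=W\xi$, where $\xi$ is a sign of mean $c$ independent of $W$. Between correlations $c$ and $c'$ we have $\varepsilon_1=\varepsilon_2=|c-c'|$.

A constant correlation $c\in[0,1]$ is a PRS model of reliability $c$. To see this, let the fixed latent decide, with probability $c$, that $W$ equals a fixed fair sign. Otherwise $W$ is a resampled fair sign.

In each example the action sets a root whose children are $W_1,\dots,W_k$.

**(a)** In Ex. 1 take $k=\lfloor1/(1-\rho)\rfloor$. As $\varepsilon\to0$, the ratio of the error to the bound tends to $k(1-\rho)\rho^{k-1}$. The function $y\mapsto ky(1-y)^{k-1}$ increases on $[1/(k+1),1/k]$, which contains $1-\rho$. So the ratio is at least $(k/(k+1))^k\ge1/e$. The case $\rho=1$ is in Ex. 1.

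**(b)** Let $W_j$ be the sum of a fixed fair bit and a resampled fair bit. The covariance in Def. 4 is $(\phi(2)-\phi(0))^2/16$, and the variance is at least twice that. So the reliability is at most $1/2$.

Let $\hat\pi_j=(1-\varepsilon)\pi_j+\varepsilon P_j\otimes P_j$. Under $\pi_j$, the conditional mean of $\psi(W_j^*)$ given $W_j$ differs from $P_j\psi$ by at most $|\psi(2)-\psi(0)|/4\le\|\psi\|_2$. Hence $\varepsilon_1\le\varepsilon$. Let $g$ accept when some $W_j=2$, and let $A=\{W_1=\dots=W_k=0\}$, so that $H=k\log4$. On $A$ we have $s=0$ and $\hat s=1-(1-\varepsilon/4)^k$.

**(c)** Let $k$ be odd and let the $W_j$ be fair signs. Add a fair sign $W_0$ with parents $W_1,\dots,W_k$, and let $g$ accept when $W_0=1$. In both models, give $W_0$ the correlation $\frac12\operatorname{sign}\sum_jw_jw_j^*$. Give the other $W_j$ correlation $0$ in one model and $\varepsilon\in(0,1/2]$ in the other. Then
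$$|s-\hat s|=\tfrac14\,\mathbb E\operatorname{sign}(\xi_1+\dots+\xi_k)$$
for independent signs $\xi_j$ of mean $\varepsilon$. This tends to $1/4$ as $k\to\infty$.

**(d)** Let the $W_j^*$ be independent signs, independent of the first attempt, with true mean $0$ and estimated mean $\varepsilon$. For the majority classifier and odd $k$, we have $s=1/2$ and $\hat s\to1$. ∎

## Appendix C. Proof of Thm. 4

Let $h_i$ be the largest Hellinger distance between $\hat\pi_i(\cdot\mid v,x,x^*)$ and $\pi_i(\cdot\mid v,x,x^*)$ over the rows of $i$. Put $h_i=0$ for roots.

**Local estimation.** Rejection, the action and membership in a row of $i$ are determined by $V$, the independent randomization and $V^*_{<i}$. Therefore, given which $m_0$ records fall in a row, their values $V_i^*$ are independent draws from the true conditional law of that row.

For an empirical frequency $\hat q$ with mean $q$, Chernoff's bound and the inequality $\mathrm{KL}\ge\mathsf h^2$ give $\Pr(|\sqrt{\hat q}-\sqrt q|>y)\le2e^{-m_0y^2}$. A variable has at most $1/p$ values, so in one row
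$$\Pr\big(\mathsf h^2(\tilde\pi_i,\pi_i)>u\mid m_0\big)\le(2/p)\,e^{-m_0pu}.$$
Only $u\le2$ matters, and then $pu\le1$. The count $m_0$ is binomial with success probability at least $\kappa$, so $\mathbb Ee^{-m_0pu}\le e^{-m\kappa pu/2}$.

The true coupling is feasible in Step 2 of Alg. 1. Hence $h_i$ is at most twice the largest empirical row error. A union bound over at most $1/\kappa$ rows gives
$$\Pr(h_i^2>u)\le\frac2{\kappa p}\,e^{-m\kappa pu/8}\qquad(u\ge0).\tag{6}$$
Since $|q-q'|\le2|\sqrt q-\sqrt{q'}|$ on $[0,1]$, (3) bounds the local error at $i$ by $2h_i/\sqrt p$. With (6) and a union bound over $i$, this proves the second claim.

**The $d$ worst variables.** Let $S$ index the $d$ largest $h_i$, and put $\bar h^2=d^{-1}\sum_{i\in S}h_i^2$. Then $h_i\le\bar h$ for $i\notin S$. For $\theta=m\kappa p/16$, integrating (6) gives $\mathbb Ee^{\theta h_i^2}\le3/(\kappa p)$. By convexity, $e^{\theta\bar h^2}\le d^{-1}\sum_{i\le n}e^{\theta h_i^2}$. Jensen's inequality then yields
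$$\mathbb E\,\bar h^2\le\frac{16}{m\kappa p}\log\frac{3n}{\kappa p\,d}.\tag{7}$$

**Global error.** Fix the data, an action and a classifier. Let $\check\pi$ be the coupling model that equals $\pi$ on $S$ and $\hat\pi$ elsewhere. If $d=n$, then $\check s=s$. If $d<n$, then $1/(1-\rho)\le\sqrt d$, and Thm. 1(i) gives $\|\check s-s\|_2\le\bar h\sqrt{d/p}$.

Given $V=v$, the laws of $V^*$ under $\check\pi$ and $\hat\pi$ are built from kernels that differ only on $S$. Summing out the variables in reverse order shows that their Hellinger affinity is at least
$$\prod_{i\in S}(1-h_i^2/2)\ge1-d\bar h^2/2.$$
Total variation distance is at most $\mathsf h$, so $|\check s(v)-\hat s(v)|\le\bar h\sqrt d$. Thus $\mathcal L\le4d\bar h^2/p$, and (7) completes the proof. ∎

## Appendix D. Proof of Thm. 5

### D.1 Reduction to Testing

In both constructions, $P$ is uniform on sign vectors and half of the population is rejected. Unused variables are isolated roots.

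Suppose $M\ge8$ models in the class share the diagram, classifier and action rule, and that:

- the law of one record under each model is within Kullback–Leibler divergence $I$ of a common reference law, where $mI\le\frac16\log M$;
- for any two models, some action has success rates among the rejected that differ by at least $\Delta_0$.

Then any two models are at distance at least $\Delta_0/\sqrt2$ in the norm $\sup_a\|\cdot\|_{L^2(P)}$. By Fano's inequality (Tsybakov, 2009, Ch. 2), every test errs with average probability at least $1-(mI+\log2)/\log M\ge1/2$. Choosing the model nearest to an estimate is such a test. Therefore
$$\sup\mathbb E\,\mathcal L\ge\Delta_0^2/16.\tag{8}$$
We also use the $\chi^2$ bound: the divergence of a sign with mean $c+y$ from a sign with mean $c$ is at most $y^2/(1-c^2)$.

### D.2 The Term $\log n$

Take $M=\lfloor n/2\rfloor$ disjoint edges $Y_j\to W_j$, and accept when $\prod_jW_j=1$. The action rule sets all $Y_j$ to independent fair signs, so every row has probability $1/8$.

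In the reference model, each $W_j$ has correlation $1/4$. In model $j$, the correlation of $W_j$ is raised to $1/4+\eta$, where $0<\eta\le1/4$. These are PRS models with reliability at most $1/2$, and we may take $I=2\eta^2$.

Under $do(Y_j=1)$, only $W_j$ is active, and a rejected individual succeeds exactly when $W_j$ changes sign. So $\Delta_0=\eta/2$. With $\eta^2=\min\{1/16,(\log M)/(12m)\}$, (8) gives a lower bound of order $\min\{1,(\log n)/m\}$.

### D.3 The Term $d$

Let $T$ be the largest even integer with $T\le\sqrt d/32$. If $T<16$, then $d$ is bounded and D.2 suffices. Otherwise $T\ge\sqrt d/64$. Let $N=2^\ell\in[4T,8T)$, so that $\ell\le T/2$. Put
$$\beta=\frac1{16T},\qquad\gamma=\rho-\beta.$$
Since $d\le2(1-\rho)^{-2}$, we have $1-\rho\le\beta$.

**The diagram.** There is a variable $W_u$ for each $u=(j,b)$, with layer $0\le j\le T$ and position $b\in\mathbb Z_N$. Layer $0$ consists of roots. For $j\ge1$, the parents of $W_u$ are $W_{u'}$, $W_{u''}$ and a private root $Y_u$, where
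$$u'=(j-1,2b),\qquad u''=(j-1,2b+1).$$
There is one further root $B$. With $o=(T,0)$, the classifier accepts when $BW_o=1$. The number of variables is $N(2T+1)+1\le17T^2\le n$.

**The mechanisms.** Each non-root $W_u$ has a parameter $\theta_u\in[-1,1]$. Its fixed latent consists of a mode, fair signs $A,A_{+1},A_{-1}$, and bits $J_{+1},J_{-1}$ with $\Pr(J_y=0)=(1+\theta_uy)/2$. These are all independent. According to the mode,
$$W_u=\begin{cases}A\,W_{u'}&\text{with probability }\gamma/2,\\ A\,W_{u''}&\text{with probability }\gamma/2,\\ A_{Y_u}(W_{u'}W_{u''})^{J_{Y_u}}&\text{with probability }\beta,\\ \text{a resampled fair sign}&\text{with probability }1-\rho.\end{cases}$$
We call the first two modes *copying*. For $\rho=1$, nothing is resampled.

Let $\xi_u=W_uW_u^*$. Given the parents in both attempts, $(W_u,W_u^*)$ is a coupling of fair signs with correlation
$$\gamma\,\frac{\xi_{u'}+\xi_{u''}}2+\beta\,\mathbb 1\{Y_u=Y_u^*\}\cdot\begin{cases}1&\text{if }\xi_{u'}=\xi_{u''},\\ \theta_uY_u^*&\text{otherwise.}\end{cases}\tag{9}$$
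At equal parent values this is $\gamma+\beta$, so the reliability is $\rho$.

We use only actions that set layer $0$ and all the $Y_u$. The action rule for the data sets them to independent fair signs. Under any of these actions, the $\xi_u$ in layer $0$ are independent fair signs. Since $B$ is an independent frozen fair sign, conditioning on rejection does not change the law of the other variables. A rejected individual succeeds exactly when $\xi_o=-1$.

**Lemma 7 (Mixing).** *Under any of these actions, for every non-root $W_u$, each of the four values of $(\xi_{u'},\xi_{u''})$ has probability at least $1/8$.*

*Proof.* We trace lineages as in the voter model (Holley and Liggett, 1975). Generate each mode from a fair pointer to one of the two $W$-parents and an independent decision whether to copy. Follow the pointers from $u'$ and $u''$ down to layer $0$. Until they meet, the two paths are independent random walks.

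After $k$ steps, two independent walks are at positions $2^{k+1}b+c'$ and $2^{k+1}b+2^k+c''$ modulo $N$. Here $c',c''$ are independent and uniform on $\{0,\dots,2^k-1\}$. The positions differ if $k<\ell$, and agree with probability $1/N$ if $k\ge\ell$. So the paths meet with probability at most $T/N\le1/4$.

The paths contain at most $2T$ non-root variables. Some of them fails to copy with probability at most $2T(1-\gamma)\le4T\beta=1/4$. Hence, with probability at least $1/2$, the pair $(\xi_{u'},\xi_{u''})$ equals the values of $\xi$ at two distinct roots. These are independent fair signs, independent of the modes and pointers. ∎

**Overlap.** In the data, each $W_u$ is a fair sign independent of $\xi_u$ and of the earlier variables. By (9), the $W$'s are therefore independent of all the $\xi$'s, $Y$'s and $Y^*$'s. Also $(Y_u,Y_u^*)$ is independent of $(\xi_{u'},\xi_{u''})$. A row of $W_u$ specifies the five signs $W_u,W_{u'},W_{u''},Y_u,Y_u^*$ and the pair $(\xi_{u'},\xi_{u''})$. By Lem. 7, it has probability at least $1/256$.

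**The family of models.** Let $\mathcal U$ consist of layers $1,\dots,T/2$, so that $|\mathcal U|=NT/2$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lem. 2.9), there are $M\ge2^{|\mathcal U|/8}$ vectors $\sigma\in\{\pm1\}^{\mathcal U}$, any two of which differ in at least $|\mathcal U|/8$ coordinates.

For $\eta\in(0,1]$, model $\sigma$ has $\theta_u=\eta\sigma_u$ on $\mathcal U$ and $\theta_u=0$ elsewhere. The reference model has $\theta\equiv0$. By (9), the correlations of the two differ only when $\xi_{u'}\ne\xi_{u''}$. In that case the reference correlation is $0$, and the other has absolute value at most $\beta\eta$. By the chain rule we may take $I=|\mathcal U|\beta^2\eta^2$.

**Separation.** Fix two of the vectors, $\sigma\ne\tilde\sigma$. Consider the action that sets $Y_u^*=\sigma_u$ on $\mathcal U$, and sets layer $0$ and the remaining $Y_u$ to $+1$. Average (9) over $Y_u$. The conditional mean of $\xi_u$ given the earlier $\xi$'s is then $\Gamma_{\omega_u}(\xi_{u'},\xi_{u''})$, where $\omega_u=\theta_uY_u^*$ and, for a sign $y$,
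$$\Gamma_\omega(y,y)=\gamma y+\beta/2,\qquad\Gamma_\omega(y,-y)=\beta\omega/2.$$
On $\mathcal U$, model $\sigma$ has $\omega_u=\eta$, and model $\tilde\sigma$ has $\tilde\omega_u=\eta\sigma_u\tilde\sigma_u\le\omega_u$. Elsewhere both are $0$.

The function $\Gamma_\omega$ is nondecreasing in $\omega$. Raising either argument from $-1$ to $1$ raises it by at least $\gamma-\beta>0$. We can therefore couple the two processes so that $\xi_u\ge\tilde\xi_u$ for all $u$.

Let $\Delta_u=\mathbb E[\xi_u-\tilde\xi_u]$. Change first $\omega_u$ and then the arguments of $\Gamma$. Since $\Pr(\xi_{u'}\ne\xi_{u''})\ge1/4$ by Lem. 7,
$$\Delta_u\ \ge\ \frac{\beta\eta}4\,\mathbb 1\{u\in\mathcal U,\ \sigma_u\ne\tilde\sigma_u\}+(\gamma-\beta)\,\frac{\Delta_{u'}+\Delta_{u''}}2.$$
Unroll this inequality along a random walk from $o$. The walk takes at least $T/2\ge\ell$ steps to reach $\mathcal U$, so it visits each $u\in\mathcal U$ with probability $1/N$. Moreover $(\gamma-\beta)^T\ge1-3\beta T\ge3/4$. Thus
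$$\Delta_o\ge\frac34\cdot\frac1N\cdot\frac{|\mathcal U|}8\cdot\frac{\beta\eta}4\ge\frac\eta{2048}.$$
The two success rates among the rejected differ by half of this, so by at least $\eta/4096$.

**Conclusion.** Take $\eta^2=\min\{1,T^2/m\}$. Then $mI\le|\mathcal U|/256\le\frac16\log M$. By (8), the risk is at least a constant multiple of $\min\{1,T^2/m\}$, and hence of $\min\{1,d/m\}$. Together with D.2 this proves the theorem. For $\rho=1$ and large $n$ we have $d=n\ge\log n$, so the exact counterfactual models of this subsection suffice. ∎
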